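# The critical projection radius in adaptive Monte Carlo variance reduction for Gaussian call-type payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kawai's parameter search for Gaussian importance sampling and control variates projects its iterates onto growing balls and never restarts. We determine how fast the balls for the importance sampling parameter may grow. Let its step sizes be of order $n^{-\beta}$, $\beta\in(1/2,1]$, and let the $k$-th control variates radius be at most $\exp(O(\sqrt{\ln k}))$. For a class of payoffs containing Asian and nondegenerate basket calls with at least two Gaussian factors, the critical $k$-th radius is $(1+\sqrt{1+\beta})\sqrt{2\ln k}$, up to an additive constant. Below it, almost surely only finitely many projections occur and the adaptive estimator is consistent. Above it, with positive probability, the search diverges and both the estimator and its empirical variance tend to zero. The threshold is the same for importance sampling alone and for either ordering of the two time scales. For one published tuning, the failure probability is proved to exceed 4%.

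*Keywords:* Control variates, expanding projections, importance sampling, phase transition, stochastic approximation, two time scales.

*2020 Mathematics Subject Classification:* 65C05, 62L20, 60G42.

## 1 Introduction

This paper asks how fast the constraint sets in the adaptive variance reduction procedure of Kawai [8] may grow. We answer in three steps: (i) we prove almost sure stability below an explicit critical radius, (ii) we prove divergence with positive probability above it, and (iii) we derive the consequences for the Monte Carlo estimator.

The stochastic gradient of the variance grows so quickly in the importance sampling parameter $\lambda$ that the search has to be stabilized. Arouna [3, 4] uses the truncations of Chen and Zhu [5], which send an escaping iterate back to a fixed compact set. With such restarts the constraint sets may grow at any rate; see also Lelong [9]. Lemaire and Pagès [10] avoid truncation by redesigning the gradient. In [8], an escaping iterate is instead moved to the *nearest point* of the current set, and convergence is asserted with no restriction on growth. This difference matters, because the nearest point is where the next gradient is most dangerous.

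Projections without restarts have been studied by Andradóttir [1], Andrieu and Vihola [2] and Sharia [12]. Their sufficient conditions control the second moment of the update, which for our payoffs is $e^{3r^2+O(r)}$ on a ball of radius $r$. Take radii $c\sqrt{\ln k}$ and steps $n^{-\beta}$. Summability of the worst-case second moments then requires $c\le\sqrt{(2\beta-1)/3}$. The refinement in [12, Corollary 2.4], which offsets them against the inward drift, requires $c\le\sqrt{\beta/2}$. Conversely, repeated overshoot is a familiar cause of divergence in unconstrained explicit schemes; see Hutzenthaler *et al.* [7]. We know of no earlier result locating the transition for the present recursion.

Under the assumptions of Section 2, which cover Asian and basket calls, we show that the transition lies within a bounded distance of
$$\rho\sqrt{2\ln k},\qquad \rho:=1+\sqrt{1+\beta}.\tag{1.1}$$
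For $\beta=10/11$, a value used in [8], the critical $c$ is $3.368\ldots$, whereas the two conditions above stop at $0.522\ldots$ and $0.674\ldots$. The radii $100\ln(100(k+1))$ of [8] are supercritical. Hence Theorems 2.1, 4.2, 4.3 and 5.1 there do not hold as stated, even for the example of that paper. The results of [3, 4], which use restarts, are unaffected.

The constant $\rho$ has a simple origin. At a large radius $r$, the iterate is thrown from one side of the sphere to the other. To land near the center at time $n$, it needs a sample whose component along $\lambda$ is about $r/2-\beta(\ln n)/r$. Gaussian samples supply components up to $\sqrt{2\ln n}$, and equating the two gives (1.1). Near the threshold, stability is thus produced by rare samples, which second-moment conditions do not see.

Section 2 sets up the algorithm and the payoffs. Sections 3 and 4 treat the two sides of the threshold, and Section 5 turns to the estimator. Section 6 bounds the failure probability in an example from [8], and Section 7 contains closing remarks.

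## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, $B(x,a)$ for the closed ball with center $x$ and radius $a$, and $\Pi_a$ for the nearest-point projection onto $B(0,a)$. The vectors $W,W_1,W_2,\ldots$ are iid $\mathcal N(0,I_d)$, and $\mathcal F_n$ is generated by $W_1,\ldots,W_n$. We put $\ell_n:=\sqrt{2\ln n}$. The quantity to be estimated is $C:=\mathbb E[F(W)]$.

### 2.1 The parameter search

For $\theta,\lambda\in\mathbb R^d$, let
$$R_\theta(x):=F(x)-\langle\theta,x\rangle,\qquad L_\lambda(x):=e^{|\lambda|^2/2-\langle\lambda,x\rangle},\qquad M(\theta,\lambda):=\mathbb E[L_\lambda(W)R_\theta(W)^2].$$
The variance of the combined estimator is $M-C^2$. Its gradients in $\lambda$ and $\theta$ are the expectations at $x=W$ of
$$G_1(\theta,\lambda,x):=L_\lambda(x)R_\theta(x)^2(\lambda-x),\qquad G_2(\theta,\lambda,x):=-2L_\lambda(x)R_\theta(x)x.$$
With balls as constraint sets, the algorithm of [8] is
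$$\begin{aligned}
\tilde\lambda_{n+1}&=\lambda_n-\varepsilon_nG_1(\theta_n,\lambda_n,W_{n+1}),&\lambda_{n+1}&=\Pi_{r_{\sigma_1(n)}}\tilde\lambda_{n+1},\\
\tilde\theta_{n+1}&=\theta_n-\delta_nG_2(\theta_n,\lambda_n,W_{n+1}),&\theta_{n+1}&=\Pi_{s_{\sigma_2(n)}}\tilde\theta_{n+1}.
\end{aligned}\tag{2.1}$$
We call this step $n$. The counter $\sigma_1(n)$ is the number of steps $j<n$ with $\lambda_{j+1}\ne\tilde\lambda_{j+1}$, and $\sigma_2(n)$ is defined likewise. The initial point is deterministic, with $|\lambda_0|\le r_0$ and $|\theta_0|\le s_0$. Thus $|\lambda_n|\le r_{\sigma_1(n)}\le r_n$ and $|\theta_n|\le s_{\sigma_2(n)}\le s_n$.

*Throughout, the radii $r_k,s_k$ are positive, nondecreasing and unbounded, $\ln s_k=O(\ell_k)$, and $\varepsilon_n\asymp(n+1)^{-\beta}$ with $\beta\in(1/2,1]$.* We consider two cases.

- **(IS)** $\theta_0=0$ and $\delta_n\equiv0$.
- **(CV-IS)** $\delta_n\asymp(n+1)^{-\beta'}$ with $\beta'\in(1/2,1]$. No relation between $\beta$ and $\beta'$ is imposed.

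Note that $\rho^2-2\rho=\beta$ and $2.224<\rho<3$.

Given $n$ and a state $(\theta,\lambda)$, we write $R=R_\theta$, $L=L_\lambda$, $u=\lambda/|\lambda|$, and
$$w:=\varepsilon_nL,\qquad t:=wR^2.$$
A sample $x$ then produces the proposal
$$\tilde\lambda=\lambda+t(x)(x-\lambda).\tag{2.2}$$

### 2.2 The payoffs

Let $A\ge1$ and $e_A(x):=e^{A(1+|x|)}$. Stability needs only the first of the following assumptions.

**Assumption A.** $F$ is locally Lipschitz, and there is a closed, not necessarily convex, cone $\mathcal K$ with $\mathcal K\cup(-\mathcal K)=\mathbb R^d$ such that:

- (A1) $|F|+|\nabla F|\le e_A$ almost everywhere.
- (A2) $F(x)=0$ whenever $\operatorname{dist}(x,\mathcal K)>A$.
- (A3) $\max_{B(x,A)}|R_\theta|\ge1/e_A(x)$ for all $x\in\mathcal K$ and all $\theta$.

**Assumption B.** We have $d\ge2$, and:

- (B1) For all $x$ and $a\in(0,1]$, the set $\{y\in B(x,1):0<|R_\theta(y)|\le a\}$ has volume at most $e_A(x)a$ if $\theta=0$ or $|\theta|\ge A$, and at most $e_A(x)(a/|\theta|)^{1/2}$ otherwise. For $\theta\ne0$, the set $\{R_\theta=0\}$ is null.
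- (B2) For all $\theta,\lambda$, the set $\{x:\langle\lambda,x\rangle\le0,\ |R_\theta(x)|\ge1\}$ is unbounded.

**Lemma 2.1.** *Let $F=(S-K)^+$, where $S(x)=\sum_{j=1}^Jc_je^{\langle a_j,x\rangle}$ and $c_j,K>0$. Suppose that the $a_j$ are not all parallel, and that $\langle a_j,v\rangle>0$ for some unit vector $v$ and all $j$. Then Assumptions A and B hold for large $A$.*

In the Black–Scholes model, this covers Asian calls with at least two dates and calls on a basket of at least two assets with nonsingular covariance.

*Proof.* Take $\mathcal K=\bigcup_j\{x:\langle a_j,x\rangle\ge0\}$. Condition (A1) is clear. If $F(x)>0$, then $c_je^{\langle a_j,x\rangle}>K/J$ for some $j$, which gives (A2).

Suppose $\langle a_j,x\rangle\ge0$. For a constant $b$, we have $S>K$ on the segment $x+[b,b+2]a_j/|a_j|$. Along it the second derivative of $R_\theta$ is at least $c_j|a_j|^2$. A second difference shows that $|R_\theta|\ge c_j|a_j|^2/4$ somewhere on the segment, proving (A3).

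On each line parallel to $v$, the set $\{S>K\}$ is a half-line. There $\partial_vF$ and $\partial_v^2R_\theta$ are bounded below by a positive constant. The first bound gives (B1) for $\theta=0$. By the second, the part of $\{|R_\theta|\le a\}\cap B(x,1)$ in $\{S>K\}$ has volume $O(\sqrt a)$. For $\theta\neq0$, the remaining part lies in a slab and has volume $O(\min(1,a/|\theta|))$. This gives (B1) for $0<|\theta|<A$ and the assertion on the zero set.

If $|\theta|\ge A$ and $A$ is large, the convex function $R_\theta$ is at most $-2$ at $z=\theta/|\theta|$. Along a ray from $z$, its slope is therefore at least $1/(|x|+2)$ at points of $B(x,1)$ where $R_\theta\ge-1$. Polar coordinates give the volume bound $O((|x|+2)^da)$.

For (B2), choose $y\perp\lambda$ with $\langle a_j,y\rangle>0$ for some $j$. Then $R_\theta(by)\to\infty$ as $b\to\infty$. □

## 3 Stability below the critical radius

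Assumption A is in force in this section. Here and in Section 4, implied constants may depend on $F$, $d$, the step sizes and $\{s_k\}$. They do not depend on the time, the state, $\{r_k\}$, or the offset $D$ introduced below. We take $N$ sufficiently large and set
$$\ell:=\ell_N,\qquad \eta:=\sqrt{2\beta-1}/8,\qquad m:=\sqrt\beta\,\ell+2A+4.$$
The spheres of radii $\eta\ell$ and $m$ divide the space into three regions, which need different arguments.

### 3.1 The central region

Here the usual second-moment argument applies.

**Proposition 3.1.** *Let $\tau\ge N$ be a stopping time. On $\{\tau<\infty,\ |\lambda_\tau|\le\eta\ell\}$,*
$$\mathbb P(\sup\nolimits_n|\lambda_n|<\infty\mid\mathcal F_\tau)\ge2/3.$$
*Moreover, $\{\theta_n\}$ is almost surely bounded on the event that $\{\lambda_n\}$ is bounded.*

*Proof.* By (A3), the functions $F,x_1,\ldots,x_d$ are linearly independent on $B(0,A)$. Hence, for some $c>0$,
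$$M(\theta,\lambda)\ge c(1+|\theta|^2)e^{|\lambda|^2/2-A|\lambda|}.\tag{3.1}$$
Also $M(\theta,0)=O(1+|\theta|^2)$. By convexity in $\lambda$, there is $c_0$ such that
$$\langle\lambda,\nabla_\lambda M\rangle\ge M(\theta,\lambda)-M(\theta,0)\ge0\qquad\text{for all }\theta\text{ and }|\lambda|\ge c_0.$$
The function $U(\lambda)=((|\lambda|-c_0)^+)^2$ has a 2-Lipschitz gradient and does not increase under projection. Its conditional mean increment is therefore at most $\varepsilon_n^2\mathbb E|G_1|^2$. A Gaussian shift and (A1) give
$$\mathbb E|G_1|^2=e^{3|\lambda|^2}\mathbb E[R(W-2\lambda)^4|3\lambda-W|^2]=O\big((1+|\theta|)^4e^{4|\lambda|^2}\big).$$
From $\tau$ until the exit from $B(0,2\eta\ell)$, these bounds sum to at most $N^{32\eta^2+1-2\beta+o(1)}=o(1)$. By optional stopping, the exit probability is at most $(\eta^2\ell^2+o(1))/(2\eta\ell-c_0)^2$, which tends to $1/4$.

Next fix $b$. For $|\lambda|\le b$, (3.1) and convexity in $\theta$ give $\langle\theta,\nabla_\theta M\rangle\ge0$ when $|\theta|\ge c_b$. Also $\mathbb E|G_2|^2\le c_b'U_b(\theta)$, where $U_b(\theta)=1+((|\theta|-c_b)^+)^2$. So $U_b(\theta_n)\prod_{j\ge n}(1+c_b'\delta_j^2)$, stopped when $|\lambda_n|>b$, is a nonnegative supermartingale. It is almost surely bounded. Let $b\uparrow\infty$. □

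### 3.2 The intermediate region

Let $N\le n\le2N$, $|\theta|\le s_{2N}$ and $\eta\ell<|\lambda|\le\rho\ell$. Then $\ln\varepsilon_n=-\beta\ell^2/2+O(1)$. We use three elementary facts about points $x,y\in B(0,3\ell)$.

- (F1) $|R|$ and $|\nabla R|$ are at most $e^{O(\ell)}$ on $B(x,1)$, and $w(x)\le e^{3\ell|x-y|}w(y)$.
- (F2) A ball with center $x$ and radius $e^{-O(\ell)}$ has Gaussian measure at least $e^{-|x|^2/2-O(\ell)}$, while $\mathbb P(|W|\ge|x|)\le e^{-|x|^2/2+O(\ell)}$.
- (F3) Call $x$ *regular* if $\sqrt t$ is $e^{O(\ell)}$-Lipschitz on $B(x,1)$. By (F1), this holds if $w(x)\le e^{O(\ell)}$. If $x$ is regular and $t(x)\le2$, then $|t-t(x)|\le1/\ell$ on a ball about $x$ of radius $e^{-O(\ell)}\le1$.

By (A3) at the origin and (F1), there is a ball $B_0\subset B(0,A+1)$ of Gaussian measure at least $e^{-O(\ell)}$ on which $|R|\ge e^{-A}/2$. Thus
$$\ln t\ge\tfrac12(|\lambda|^2-\beta\ell^2)-(A+1)|\lambda|-O(1)\qquad\text{on }B_0.\tag{3.2}$$

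In the intermediate region, overshoots can no longer be neglected. The next lemma shows that they are not much more likely than steps which shrink $|\lambda|$ by a fixed proportion. Put $t_0:=\eta^2/100$.

**Lemma 3.2.** *If $\eta\ell<|\lambda|\le m$, then*
$$\mathbb P\big(t(W)>t_0,\ |W|\le2\ell\big)\le e^{O(\ell)}\,\mathbb P\big(t_0/2\le t(W)\le2t_0,\ |W|\le3\ell\big).$$

*Proof.* Since $w(0)\le e^{O(\ell)}$, we have $t(bu)\le e^{O(\ell)-b\eta\ell}$ uniformly in $0\le b\le\ell$. Fix a constant $b\ge A$ with $t(bu)<t_0$.

We may assume that the left side is positive. Then $\{t=t_0\}$ meets $B(0,2\ell)$. Let $x_*$ be a point of this level set with least norm. By (F2) and (F3), it suffices to show that $x_*$ is regular and that $\mathbb P(t(W)>t_0)\le e^{-|x_*|^2/2+O(\ell)}$. Both are clear if $|x_*|\le b$.

If $|x_*|>b$, minimality and continuity give $t\le t_0$ on $B(0,|x_*|)$. The probability bound follows from (F2). For regularity, there are two cases.

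Suppose $\operatorname{dist}(x_*,\mathcal K)\le A+1$. Scaling a nearest point of $\mathcal K$ towards the origin gives $z\in\mathcal K$ with $|z|\le|x_*|-A$ and $|z-x_*|\le3A+2$. By (A3), some $y\in B(z,A)\subset B(0,|x_*|)$ has $|R(y)|\ge e^{-O(\ell)}$. As $t(y)\le t_0$, we get $w(y)\le e^{O(\ell)}$, and hence $w(x_*)\le e^{O(\ell)}$.

Otherwise $R=-\langle\theta,\cdot\rangle$ on $B(x_*,1)$, by (A2). The set $B(x_*,1)\cap B(0,|x_*|)$ contains a ball of radius $1/2$, and so a point $y$ with $|R(y)|\ge|\theta|/2$. Now $t(y)\le t_0$ gives $w|\theta|^2\le e^{O(\ell)}$ on $B(x_*,1)$. This again implies regularity. □

We exploit the lemma through a bounded function that rewards inward moves heavily:
$$\Phi(\lambda):=\exp\big(-\kappa\min(|\lambda|,m)^2/\ell\big).$$

**Proposition 3.3.** *There is a constant $\kappa\ge1$ such that, for $\eta\ell<|\lambda|\le m$,*
$$\mathbb E[\Phi(\tilde\lambda)]-\Phi(\lambda)\ge N^{-1+\eta^2/2}.$$

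*Proof.* Let $g=\Phi(\tilde\lambda)/\Phi(\lambda)-1$. Then $g\ge e^{\kappa\Delta/\ell}-1$, where by (2.2)
$$\Delta:=|\lambda|^2-|\tilde\lambda|^2=2t|\lambda|\big(|\lambda|-\langle W,u\rangle\big)-t^2|W-\lambda|^2.$$
Consider the events
$$\begin{aligned}
E_1&=\{|W|\le3\ell,\ \langle W,u\rangle\le|\lambda|/2,\ t\le2t_0\},\\
E_2&=\{|W|\le3\ell,\ \langle W,u\rangle>|\lambda|/2\},\\
E_3&=\{|W|\le2\ell,\ t>t_0\}.
\end{aligned}$$
They cover $\{|W|\le2\ell\}$, whose complement has probability $N^{-4+o(1)}$.

On $E_2$ we have $L\le1$, so $t\le N^{-\beta+o(1)}$ and $g\ge-N^{-\beta+o(1)}$. On $E_1$,
$$\Delta\ge t\ell^2(\eta^2-25t)\ge t\eta^2\ell^2/2,$$
and in particular $g\ge t$. The event on the right side of Lemma 3.2 is disjoint from $E_2$ and so lies in $E_1$. On it $g\ge e^{\kappa t_0\eta^2\ell/4}-1$. We can therefore fix $\kappa$ so that $\frac12\mathbb E[g;E_1]\ge2\mathbb P(E_3)$.

Since $g\ge-1$ everywhere and $\{W\in B_0\}\subset E_1\cup E_3$,
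$$\mathbb Eg\ge\tfrac12\mathbb E[t;E_1]+\mathbb P(E_3)-N^{-\beta+o(1)}\ge\tfrac12\mathbb E[\min(t,1);W\in B_0]-N^{-\beta+o(1)}.$$
By (3.2), this is at least $N^{\eta^2-\beta-o(1)}$. Finally, $\Phi\ge e^{-O(\ell)}=N^{-o(1)}$ and $\beta\le1$. □

### 3.3 The outer region

**Proposition 3.4.** *Let $r_{2N}\le\rho\ell-D$ with $D\ge0$, and let $N\le n\le2N-2$. On $\{|\lambda_n|>m\}$,*
$$\mathbb P\big(\min(|\lambda_{n+1}|,|\lambda_{n+2}|)\le\eta\ell\mid\mathcal F_n\big)\ge N^{-1}e^{D\ell/4-O(\ell)}.$$

*Proof.* For $|\lambda|>m$, (3.2) gives $t\ge4$ on $B_0$. Put
$$\xi:=\frac{|\lambda|}2-\frac{\beta\ell^2}{2|\lambda|},$$
so that $w(\xi u)\asymp1$. As a function of $|\lambda|$, $\xi$ has derivative at least $1/2$ and equals $\ell$ at $\rho\ell$. Hence $0<\xi\le\ell-D/2$.

Suppose first that $\operatorname{dist}(u,\mathcal K)=O(1/\ell)$. For a large constant $b$,
$$t((\xi+b)u)\le e^{O(\ell)-b|\lambda|}<1.$$
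We next find a point $y=\xi u+O(1)$ with $t(y)>2$. If $\xi<b$, take $y\in B_0$. If $\xi\ge b$, then (A3) provides $y$ with $|R(y)|\ge e^{-O(\ell)}$ within $O(1)$ of $(\xi-b)u$, with constants independent of $b$. Then $t(y)\ge e^{b|\lambda|-O(\ell)}>2$, provided $b$ was chosen large enough.

By continuity, there is $x_*=\xi u+O(1)$ with
$$t(x_*)=\frac{|\lambda|}{|\lambda|-\xi}\in[1,2].$$
This point is regular, because $w(x_*)\le e^{O(\ell)}$. Since $\lambda+t(x_*)(\xi u-\lambda)=0$, every sample in the ball given by (F3) produces $|\tilde\lambda|=O(1)$. By (F2), that ball has probability at least
$$e^{-\xi^2/2-O(\ell)}\ge e^{-\ell(\ell-D/2)/2-O(\ell)}=N^{-1}e^{D\ell/4-O(\ell)}.$$

This covers $u\in\mathcal K$. If $u\notin\mathcal K$, then $-u\in\mathcal K$. With probability at least $e^{-O(\ell)}$ we have $W_{n+1}\in B_0$, and then
$$\tilde\lambda_{n+1}=-(t-1)\big(\lambda_n+O(1)\big),\qquad t\ge4.$$
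So $|\lambda_{n+1}|\ge|\lambda_n|$, and the direction of $\lambda_{n+1}$ is $-u+O(1/\ell)$. The first case applies at step $n+1$. □

The three regions together give the main result of this section.

**Theorem 3.5.** *Let Assumption A hold, in case (IS) or (CV-IS). There is a constant $D_1$ such that, if $r_k\le\rho\sqrt{2\ln k}-D_1$ for all large $k$, then from every initial point, almost surely, $\{(\theta_n,\lambda_n)\}$ is bounded and only finitely many projections occur.*

*Proof.* Since $\ell_{2N}-\ell_N\to0$, Proposition 3.4 applies with $D=D_1-1$. Let
$$\tau:=\inf\{n\ge N:|\lambda_n|\le\eta\ell\},\qquad Z_n:=\Phi(\lambda_{n\wedge\tau}),\quad N\le n\le2N.$$
Projection does not decrease $\Phi$. In the outer region $\Phi$ equals its minimum $\phi=e^{-O(\ell)}$, and in the central region it exceeds $2\phi$. By Propositions 3.3 and 3.4, $Z$ is a submartingale, and on $\{\tau>n\}$ with $n\le 2N-2$,
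$$\mathbb E[Z_{n+2}-Z_n\mid\mathcal F_n]\ge\min\big(N^{-1+\eta^2/2},\ N^{-1}e^{D\ell/4-O(\ell)}\big).$$
Fix $D_1$ so large that the right side is at least $e^\ell/N$. Summing over $n=N,N+2,\ldots$ and using $0\le Z\le1$ gives
$$\mathbb P(\tau>2N\mid\mathcal F_N)\le3e^{-\ell}.$$

With Proposition 3.1, we obtain $\mathbb P(\sup_n|\lambda_n|<\infty\mid\mathcal F_N)\ge1/2$ for all large $N$. By Lévy's zero-one law, $\{\lambda_n\}$ is almost surely bounded, and then so is $\{\theta_n\}$. The $k$-th projection of either component gives it norm $r_{k-1}$ or $s_{k-1}$. Hence there are only finitely many projections. □

## 4 Divergence above the critical radius

Assumptions A and B are now in force, and $\ell:=\ell_n$ with $n$ large. Our estimates rest on the following bound for negative moments.

**Lemma 4.1.** *Let $|\lambda|\ge\rho\ell+D$ with $D\ge0$, and let $p\in(0,1)$. If $f\ge0$ satisfies $\int_{B(x,1)}f\le J$ for all $|x|\le2\ell$, then*
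$$\mathbb E\big[f(W)L(W)^{-p};|W|\le2\ell\big]\le O(\ell^d)\,J\,n^{-p(1-p)\rho^2}e^{-p(\rho-2)D\ell}.$$

*Proof.* Let $|x|\le2\ell$. The derivative of $y\mapsto y^2/2-y\langle x,u\rangle$ is at least $(\rho-2)\ell$ for $y\ge\rho\ell$. Hence $L_\lambda(x)\ge e^{(\rho-2)D\ell}L_{\rho\ell u}(x)$. Completing the square gives
$$L_{\rho\ell u}(x)^{-p}e^{-|x|^2/2}\le e^{-p(1-p)\rho^2\ell^2/2}.$$
Now cover $B(0,2\ell)$ by $O(\ell^d)$ unit balls centered in it. □

Call step $n$ *null* if $R_{\theta_n}(W_{n+1})=0$, in which case neither parameter moves. Call it *short* if it is not null and $|\tilde\lambda_{n+1}|<|\lambda_n|+1$.

The difficulty in case (CV-IS) is that $\theta_n$ may occasionally come close to zero. This makes $R$ small on $\{F=0\}$ and favors a short step. Parts (ii) and (iii) below control this effect.

**Proposition 4.2.** *There is a constant $D\geq 0$ such that the following hold on $\{|\lambda_n|\ge\rho\ell_n+D\}$, conditionally on $\mathcal F_n$, for large $n$.*

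*(i) If $\theta_n=0$ or $|\theta_n|\ge A$, step $n$ is short with probability at most $n^{-1}e^{-\ell_n}$.*

*(ii) In case (CV-IS), if $|\theta_n|\ge A$, then $\theta_{n+1}\ne0$ almost surely and*
$$\mathbb E\big[|\theta_{n+1}|^{-1/2};|\theta_{n+1}|<A\big]\le n^{-0.39}.$$

*(iii) In case (CV-IS), if $0<|\theta_n|<A$, the probability that step $n$ is short or $|\tilde\theta_{n+1}|<A$ is at most $n^{-0.66}|\theta_n|^{-1/2}$.*

*Proof.* We may discard $\{|W|>2\ell\}$, which has probability at most $n^{-3}$. Integrating (B1) gives, for $|x|\le2\ell$ and fixed $p>0$,
$$\int_{B(x,1)\cap\{R\ne0\}}|R|^{-2p}\le
\begin{cases}e^{O(\ell)},&p<1/2,\ \ \theta=0\text{ or }|\theta|\ge A,\\ e^{O(\ell)}|\theta|^{-1/2},&p<1/4,\ \ 0<|\theta|<A.\end{cases}\tag{4.1}$$

By (2.2), $|\tilde\lambda|\ge(t(1-2/\rho)-1)|\lambda|$, and $1-2/\rho>1/10$. A short step therefore requires $0<t<30$. By Markov's inequality, its probability is at most
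$$30^p\varepsilon_n^{-p}\,\mathbb E\big[|R|^{-2p}L^{-p};R\ne0,\ |W|\le2\ell\big].\tag{4.2}$$
For $p=1/\rho$, we have $\beta p-p(1-p)\rho^2=-1$. So in case (i), Lemma 4.1 bounds (4.2) by $n^{-1}e^{O(\ell)-(1-2/\rho)D\ell}$. This proves (i) for large $D$.

In case (CV-IS), $|\tilde\theta|<A$ implies $2\delta_nL|R||W|\le|\theta|+A$, and hence $L|R||W|\le n^{1+o(1)}$. For $\theta\ne0$, this has probability at most
$$n^{p+o(1)}\,\mathbb E\big[(|R|^{-2p}+|W|^{-2p})L^{-p};|W|\le2\ell\big].\tag{4.3}$$
Since $\rho^2>4.94$, the number $p(1-p)\rho^2-p$ exceeds $0.661$ at $p=0.24$ and $0.785$ at $p=0.4$. Taking $p=0.24$ in (4.1)–(4.3) and applying Lemma 4.1 proves (iii).

For (ii), the current control variates radius is at least $A$. So $E:=\{|\theta_{n+1}|<A\}$ equals $\{|\tilde\theta_{n+1}|<A\}$, and $\theta_{n+1}=\tilde\theta_{n+1}$ on $E$. Taking $p=0.4$ gives $\mathbb P(E)\le n^{-0.785}$.

The increment $\tilde\theta_{n+1}-\theta_n$ is parallel to $W_{n+1}$. Thus $|\tilde\theta_{n+1}|\ge\Xi$, where $\Xi$ is the sine of the angle between $W_{n+1}$ and $\theta_n$. As $d\ge2$, we have $\mathbb P(\Xi\le a)\le ca$ for a constant $c$. Therefore
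$$\mathbb E[\Xi^{-1/2};E]\le\int_0^\infty\min\big(\mathbb P(E),cy^{-2}\big)\,dy=2\sqrt{c\,\mathbb P(E)}\le n^{-0.39}.\qquad□$$

**Theorem 4.3.** *Let Assumptions A and B hold, in case (IS) or (CV-IS). There is a constant $D_2$ such that, if $r_k\ge\rho\sqrt{2\ln k}+D_2$ for all large $k$, then from every initial point the event*
$$\mathcal D:=\{|\lambda_n|\ge\rho\sqrt{2\ln n}\text{ for all large }n\}$$
*has positive probability. On $\mathcal D$, infinitely many projections occur.*

*Proof.* Take $D_2=D+1$, with $D$ from Proposition 4.2. Let $\Omega_N$ be the event that each of the steps $0,\ldots,N-1$ projects $\lambda$, and also $\theta$ in case (CV-IS). On the unbounded set in (B2), $|G_1|\ge|x-\lambda|$ and $|G_2|\ge2|x|$. By continuity, such a step has positive probability from every state, so $\mathbb P(\Omega_N)>0$. Condition on $\Omega_N$, with $N$ large. In case (CV-IS) we then have $|\theta_N|=s_{N-1}\ge A$.

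Put $p_0=\mathbb P(F(W)\ne0)>0$. Let $\zeta$ be the first $n\ge N$ at which one of the following occurs:

- (a) step $n$ is short;
- (b) in case (CV-IS), both $|\theta_n|<A$ and $|\theta_{n+1}|<A$;
- (c) in case (IS), fewer than $p_0(n+1)/2$ of the steps $0,\ldots,n$ are non-null.

Let $N\le n\le\zeta$. In case (CV-IS), at least one of $\theta_{n-1},\theta_n$ has norm at least $A$. The angle bound in the preceding proof then gives $\theta_n\ne0$ almost surely, and by (B1) no step up to $n$ is null. In both cases, the number $k$ of non-null steps before $n$ is thus at least $p_0n/2$.

None of these steps decreases $|\lambda|$. Each either is a projection or increases $|\lambda|$ by at least one. Hence
$$|\lambda_n|\ge\min\big(r_{\lceil k/2\rceil-1},\,k/2\big)\ge\rho\ell_n+D,\qquad N\le n\le\zeta,\tag{4.4}$$
because $\ell_{\lceil p_0n/4\rceil-1}-\ell_n\to0$.

Proposition 4.2 therefore applies up to time $\zeta$. On $\{\zeta\ge n,\ |\theta_n|<A\}$ in case (CV-IS), we have $n>N$ and $|\theta_{n-1}|\ge A$. We may then use (iii) at time $n$ and (ii) at time $n-1$. Together with (i), this bounds the probability that $\zeta=n$ through (a) or (b) by
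$$n^{-1}e^{-\ell_n}+n^{-0.66}(n-1)^{-0.39},$$
which is summable in $n$.

In case (IS), the first $N$ steps are non-null, and later steps are independently non-null with probability $p_0$. By the strong law of large numbers, the probability that (c) ever occurs tends to zero as $N\to\infty$.

Consequently $\mathbb P(\zeta=\infty\mid\Omega_N)\to1$, and (4.4) gives $\mathbb P(\mathcal D)>0$. The last assertion follows from $|\lambda_n|\le r_{\sigma_1(n)}$. □

## 5 Adaptive Monte Carlo variance reduction

The adaptive estimator of [4, 8] and its empirical variance are
$$EM_n:=\frac1n\sum_{k=1}^nY_k,\qquad EV_n^2:=\frac1n\sum_{k=1}^nY_k^2-EM_n^2,$$
where
$$Y_{n+1}:=e^{-\langle\lambda_n,W_{n+1}\rangle-|\lambda_n|^2/2}R_{\theta_n}(W_{n+1}+\lambda_n).$$

We use two standard results. The Robbins–Siegmund lemma [11] concerns nonnegative adapted sequences with $\mathbb E[Z_{n+1}\mid\mathcal F_n]\le Z_n-a_n+b_n$ and $\sum b_n<\infty$. It states that almost surely $Z_n$ converges and $\sum a_n<\infty$. The martingale central limit theorem [6, Corollary 3.1] gives a $\mathcal N(0,v)$ limit for normalized sums of square-integrable martingale differences whose averaged conditional variances converge in probability to a constant $v$ and which satisfy the conditional Lindeberg condition.

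**Theorem 5.1.** *(i) Under the hypotheses of Theorem 3.5, $EM_n\to C$ almost surely. In case (IS), let $\lambda^*$ minimize $M(0,\cdot)$ and put $v=M(0,\lambda^*)-C^2$. Then $\lambda_n\to\lambda^*$ and $EV_n^2\to v$ almost surely, and $\sqrt n(EM_n-C)\to\mathcal N(0,v)$ in law.*

*(ii) Under (A1), $EM_n\to0$ and $EV_n^2\to0$ almost surely on $\mathcal D$. Under the hypotheses of Theorem 4.3, the estimator is therefore inconsistent whenever $C\ne0$.*

*Proof.* (i) We have $\mathbb E[Y_{n+1}\mid\mathcal F_n]=C$ and $\mathbb E[Y_{n+1}^2\mid\mathcal F_n]=M(\theta_n,\lambda_n)$. By Theorem 3.5 and (A1), the conditional fourth moments are almost surely bounded in $n$. Hence the martingale series
$$\sum_n\frac{Y_n-C}n,\qquad\sum_n\frac{Y_n^2-M(\theta_{n-1},\lambda_{n-1})}n$$
converge almost surely. Kronecker's lemma gives $EM_n\to C$.

In case (IS), the Hessian of $M(0,\cdot)$ dominates $M(0,\lambda)I_d$. By (3.1), the function is strongly convex. Fix $k$. Up to the first projecting step $n\geq k$, we have $|\lambda_n|\le r_k$, so for constants $c,c_k>0$,
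$$\mathbb E\big[|\tilde\lambda_{n+1}-\lambda^*|^2\mid\mathcal F_n\big]\le(1-c\varepsilon_n)|\lambda_n-\lambda^*|^2+c_k\varepsilon_n^2.$$
Freeze the sequence at the unprojected proposal of that step and apply the Robbins–Siegmund lemma. Since $\sum\varepsilon_n=\infty$, we get $\lambda_n\to\lambda^*$ on the event that no step $n\ge k$ projects. The union of these events over $k$ has probability one.

The second series now gives $EV_n^2\to v$. The central limit theorem applies, since the fourth-moment bound implies the Lindeberg condition.

(ii) By the Borel–Cantelli lemma, $|W_{n+1}|\le1.05\,\ell_n$ eventually. On $\mathcal D$ this gives $|W_{n+1}|\le0.48|\lambda_n|$ eventually. By (A1) and $|\theta_n|\le e^{O(\ell_n)}$,
$$|Y_{n+1}|\le\exp\big(-0.02|\lambda_n|^2+O(|\lambda_n|)\big)\to0.\qquad□$$

The estimator is unbiased for every $n$. Nevertheless, on $\mathcal D$ it converges to zero, and its empirical variance suggests that the variance reduction has been perfect.

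## 6 Numerical illustration

Theorem 4.3 does not say how likely divergence is. We give a rigorous bound for the row $\sigma=0.30$, $K=50$, (AD1) of Table 1 in [8]. This is case (IS) with $d=16$, $\lambda_0=0$,
$$\varepsilon_n=0.008(n+1)^{-10/11},\qquad r_k=100\ln(100(k+1)),$$
and the Asian call
$$F(x)=K'\Big(\frac1{16}\sum_{j=1}^{16}e^{0.005j/16+0.075(x_1+\cdots+x_j)}-1\Big)^+,\qquad K'=50e^{-0.05}>47.56.$$
Its price is reported there as about $4.17$.

**Proposition 6.1.** *For the recursion (2.1) with these parameters, $\mathbb P(EM_n\to0\text{ and }EV_n^2\to0)>0.04$.*

*Proof.* The arithmetic-geometric mean inequality gives $F(W)\ge K'(e^{0.1813Z}-1)$ when $Z>0$, where $Z$ is the component of $W$ along the unit vector proportional to $(16,15,\ldots,1)$. In particular $\mathbb P(F>0)\ge1/2$. Conditioning on all coordinates but the first gives
$$\mathbb P(0<F\le a)\le\frac{\ln(1+a/K')}{0.075\sqrt{2\pi}}\le0.112\,a.\tag{6.1}$$

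At step 0, require $Z\ge1.6$ and $|W_1|^2-Z^2\ge8.54$. The latter variable is $\chi^2_{15}$ and independent of $Z$, so the probability exceeds $0.0547\times0.9$. On this event $F\ge16$, and
$$|\lambda_1|\ge0.008\cdot16^2\sqrt{11.1}>6.8.$$

Let $0=n_0<n_1<\cdots$ be the non-null steps and $y_k=|\lambda_{n_k}|$. For $k\ge1$, their samples are iid with the law of $W$ given $F>0$, and are independent of the gaps. Outside an event of probability at most $\sum_k2^{-7k}<0.008$, we have $n_k-n_{k-1}\le7k$ for all $k\ge1$. Then $n_k+1\le8k^2$ and $\varepsilon_{n_k}\ge10^{-3}k^{-2}$. We use the following consequence of (2.2):
$$|\tilde\lambda|\ge t\big(|\lambda|-\langle W,u\rangle\big)-|\lambda|.$$

At step $n_1$, require $\langle W,u\rangle\le1.7$ and $F\ge0.3$. By (6.1), this fails with probability at most $2(0.0446+0.0336)<0.157$. Otherwise $t\ge10^{-3}\cdot0.09\,e^{6.8\cdot1.7}>9$, and so $y_2\ge39>20\ln6$.

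Suppose inductively that $k\ge2$, that $y_k\ge20\ln(3k)$, and that steps $n_2,\ldots,n_{k-1}$ were projections. At step $n_k$, require $\langle W,u\rangle\le y_k/4$ and $F\ge e^{-y_k}$. Since $y_k>32$, this fails with probability at most $4e^{-y_k}\le4(3k)^{-20}$. Otherwise
$$t\ge10^{-3}k^{-2}e^{y_k^2/4-2y_k}\ge e^{5y_k},\qquad|\tilde\lambda|>e^{y_k}\ge(3k)^{20}>r_k.$$
As $k-2\le\sigma_1(n_k)\le k$, the step is a projection, and $y_{k+1}\ge r_{k-2}\ge20\ln(3(k+1))$.

All the requirements hold with probability at least
$$0.0547\times0.9\times(1-0.008-0.157-10^{-6})>0.04.$$
They imply $|\lambda_n|\ge10\ln n$ for all large $n$. So $\mathcal D$ occurs, and Theorem 5.1(ii) applies. □

## 7 Concluding remarks

Under Assumptions A and B, we have located the stability boundary of (2.1) to within an additive constant. Its leading term depends only on the decay rate of the importance sampling steps. It does not depend on the dimension, on the payoff within the class, or on which time scale is faster.

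Since $\rho\sqrt2>3.14$, the radii $r_k=r_0+3\sqrt{\ln(k+1)}$ are subcritical for every admissible $\beta$. This guarantee is asymptotic and gives no useful bound on the recovery time when $r_0$ is large.

We have not determined the behavior inside the bounded critical window, or the threshold when the control variates radii grow polynomially. In case (CV-IS) we proved stability and consistency, but did not identify a limit of the parameters.
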